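# Exponentially Accurate Top-K Sampling for Population Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy-regularized bandit policies draw a batch by giving each arm an independent random key and keeping the $K$ smallest. This step misses the intended inclusion probabilities, so the resulting population estimates are only nearly unbiased. We ask how much of that bias is inherent to ranking. We show that no choice of keys is exact for all targets when $2\le K\le N-2$ and there are $N\ge7$ arms. Yet an explicit choice has relative bias $O(e^{-cK})$ whenever the targets are bounded away from one. If one coin flip may exchange the $K$-th and $(K+1)$-th arms, a simpler rule has relative bias at most $8(2/e)^d$ for all targets $p$, where $d=\sum_i p_i(1-p_i)$. Its mean squared error is, to first order, at most the asymptotic variance of Pareto sampling. By comparison, the published guarantee for Pareto sampling is a relative bias of $O(\log K/\sqrt K)$.

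## 1 Introduction

An agency that audits $K$ cases out of $N$ often wants both to find high-reward cases and to estimate the total reward in the population. Chugg, Henderson, Goldin and Ho [5] balance these goals by regularizing expected reward with entropy or KL divergence. This gives each arm a target inclusion probability in closed form. Inverse propensity weighting is then unbiased, provided that the batch is drawn with those probabilities.

Their algorithm draws the batch by Pareto sampling [15]. Each arm computes a random key from its own target, and the $K$ smallest keys are selected. Such schemes are attractive because they run in parallel and in one pass, and because reusing the random numbers coordinates samples across periods. However, Pareto sampling meets its targets only approximately. The concentration bound in [5, Proposition 4] therefore contains a relative error of $O(\log K/\sqrt K)$ that does not shrink with repeated sampling.

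Is this bias a property of the Pareto keys, or of ranking itself? We study this question by allowing the distribution of an arm's key to be an arbitrary function of its target.

We make three contributions. (i) We prove that ranking cannot be exact when $2\le K\le N-2$ and $N\ge 7$. (ii) We give two samplers with exponentially small bias: Modulated Sampling, which is pure ranking, and Swap Sampling, which adds one coin flip and needs no assumption on the targets. (iii) We bound the mean squared error of both, uniformly over rewards. The bound for Swap Sampling agrees with the Pareto variance to first order.

### 1.1 Related Work

The closest work concerns *order sampling*. Ohlsson [14] introduced sequential Poisson sampling. Rosén [15] introduced Pareto sampling and showed that it minimizes asymptotic variance among schemes whose keys are rescalings of one fixed distribution. He later proved the $O(\log K/\sqrt K)$ bound under regularity conditions [16], and Aires and Rosén [2] found much smaller errors numerically. Bondesson, Traat and Lundqvist [4] use Laplace approximations to derive an adjustment of order $d^{-2}$ to the Pareto keys, and turn Pareto samples into Sampford samples by rejection. Aires [1] and Matei and Tillé [12] adjust the keys numerically, using the whole target vector. We know of no earlier closed-form ranking scheme with superpolynomial accuracy, and no impossibility result for arbitrary key distributions.

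Exact samplers of other kinds are well known [8, 11, 17], including coordinated ones [13]. They let the arms interact in more ways than comparing keys. One can also keep the ranking and obtain unbiasedness by using sample-dependent weights [6, 9]. We keep the estimators fixed and ask about the inclusion probabilities themselves.

Three of our tools have precedents. Lemma 1 shares each arm's error among the other arms, as in budget-balanced mechanisms [7]. Our oscillating keys borrow pulse-width modulation from signal processing [3]. The impossibility proof forces the keys to be essentially exponential, in the spirit of Yellott's characterization of Gumbel noise [18].

## 2 Problem Setting

### 2.1 Targets and Estimators

We fix one period and condition on the rewards $r_i\in[0,1]$ and the model predictions $\hat\varphi_i\in(0,1]$. A *target vector* is any $p\in(0,1)^N$ whose sum is the integer budget $K$. Arms that are selected with certainty are removed beforehand. Entropy Sampling uses $p_i\propto e^{\hat\varphi_i/\beta}$ and KL Sampling uses $p_i\propto\hat\varphi_ie^{\hat\varphi_i/\beta}$ [5]. Every target vector arises from Entropy Sampling for some $\hat\varphi$ and $\beta$.

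Let $S$ be the sample, with $|S|=K$, and let $\pi_i=\mathbb P(i\in S)$. The inverse propensity weighted (IPW) and doubly robust (DR) estimators of $\mathrm{Pop}=\sum_ir_i$ are

$$\widehat{\mathrm{Pop}}_{\rm IPW}=\sum_{i\in S}\frac{r_i}{p_i},\qquad \widehat{\mathrm{Pop}}_{\rm DR}=\sum_i\hat\varphi_i+\sum_{i\in S}\frac{r_i-\hat\varphi_i}{p_i}.$$

If $|\pi_i/p_i-1|\le\varepsilon$ for all $i$, their biases are at most $\varepsilon\,\mathrm{Pop}$ and $\varepsilon\sum_i|r_i-\hat\varphi_i|$, respectively.

### 2.2 Key Rules

A *key rule* is a family $(F_q)_{0<q<1}$ of distributions on $\mathbb R$, which may depend on $N$ and $K$. The arms draw independent keys $V_i\sim F_{p_i}$, and $S$ consists of the $K$ arms with the smallest keys. Ties are broken uniformly at random. Pareto sampling is the rule

$$V_i=\frac{U_i(1-p_i)}{(1-U_i)p_i},\qquad U_i\sim\mathrm{unif}(0,1).$$

### 2.3 Variance

Put $v_i=p_i(1-p_i)$ and $d=\sum_iv_i$. Note that $d\ge K/2$ if all targets are at most $1/2$.

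The error of either estimator has the form $\sum_{i\in S}z_i-\sum_ip_iz_i$, where $z_i=r_i/p_i$ for IPW and $z_i=(r_i-\hat\varphi_i)/p_i$ for DR. Our benchmark is

$$\sigma^2(z)=\min_{c\in\mathbb R}\sum_iv_i(z_i-c)^2,$$

the asymptotic variance under both maximum entropy sampling [10] and Pareto sampling [15].

## 3 Methods

### 3.1 The Limits of Ranking

For $K=1$, exponential keys with rates $p_i$ are exact. This is the Gumbel-max trick. For $K=N-1$, negated exponential keys with rates $1-p_i$ are exact. Once $N\ge7$, these are the only budgets that admit an exact rule.

**Proposition 1 (No exact key rule).** *Let $N\ge7$ and $2\le K\le N-2$. Every key rule satisfies*

$$\sup_p\sum_i|\pi_i-p_i|\ge10^{-6},$$

*where the supremum is over all target vectors.*

All proofs are in Appendix A. The target vectors behind Proposition 1 have $d<2$, so the result leaves room for very accurate rules when $d$ is large.

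### 3.2 Sharing the Rounding Error

Both of our samplers begin by sorting the arms independently into three classes: accepted ($y_i=1$), reserve ($y_i=\theta$) and rejected ($y_i=0$). The remaining places are then filled from the reserve. The next lemma says how to fill them without bias.

**Lemma 1 (Unbiased filling).** *Let $\theta\in(0,1)$, and let $y_i\in\{0,\theta,1\}$ be independent with $\mathbb Ey_i=p_i$. Put $R=\{i:y_i=\theta\}$, $m=|R|$ and $M=K-|\{i:y_i=1\}|$. Define $x_i=y_i$ for $i\notin R$, and*

$$x_i=\theta+\sum_{j\ne i}\frac{p_j-y_j}{|R\setminus\{j\}|}\qquad\text{for }i\in R.\tag{1}$$

*Then $\mathbb Ex_i=p_i$. For $i\in R$ we have $|x_i-M/m|\le1/m$, and if $m\ge2$ then*

$$x_i=\frac Mm-\frac1{m(m-1)}\sum_{j\in R}(p_i-p_j).\tag{2}$$

Filling uniformly from the reserve gives the first term of (2). It remains to realize the second.

### 3.3 Swap Sampling

In a uniformly ordered reserve, a given ordered pair of arms straddles the cutoff with probability $1/(m(m-1))$. This is exactly the coefficient in (2), so one exchange at the cutoff suffices.

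> **Algorithm 1: Swap Sampling**
>
> 1. Draw independent $U_i\sim\mathrm{unif}(0,1)$ and set $V_i=\dfrac{U_i-p_i}{p_i(1-p_i)}$.
> 2. Let $S$ be the $K$ arms with the smallest keys. Let $I$ and $J$ be the arms ranked $K$ and $K+1$.
> 3. If $V_I,V_J\in[-1,1]$, replace $I$ by $J$ with probability $(p_I-p_J)_+$.
> 4. Return $S$.

Here an arm is accepted if $V_i<-1$, in reserve if $|V_i|\le1$, and rejected if $V_i>1$. These events have probabilities $p_i^2$, $2v_i$ and $(1-p_i)^2$. Lemma 1 therefore applies with $\theta=1/2$.

**Proposition 2 (Bias of Swap Sampling).** *For every target vector and every arm,*

$$|\pi_i-p_i|\le8\,p_i(1-p_i)\,(2/e)^d.$$

For example, take $K=1000$, a budget used in [5], and targets at most $1/2$. The bias of the IPW estimator is then at most $10^{-65}\,\mathrm{Pop}$, whatever the population size. The algorithm needs only the $K+1$ smallest keys and their targets.

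### 3.4 Modulated Sampling

The coin flip in Algorithm 1 compares two targets, which a key rule cannot do. We now build its effect into the keys.

**Assumption 1.** $K\ge5$, and $p_i\le\Lambda$ for all $i$, where $\Lambda<1$ is fixed.

For Entropy Sampling, the condition on the targets holds whenever $e^{1/\beta}K/N\le\Lambda$.

Let $\|t\|$ be the distance from $t$ to the nearest integer, and let $\mathrm{clip}(t)=\max(-1,\min(1,t))$. Define

$$\xi(t)=\frac2K\,\mathrm{clip}\Big(t-2+8\Big\|\frac{Kt}{32}\Big\|\Big),\qquad g(t)=t-\xi(t).$$

The function $\xi$ has Lipschitz constant at most $2/K+1/2<1$, so $g$ is an increasing bijection of $\mathbb R$.

> **Algorithm 2: Modulated Sampling**
>
> 1. Independently, put arm $i$ in reserve with probability $p_i/\Lambda$, and reject it otherwise.
> 2. A rejected arm draws $E_i\sim\mathrm{Exp}(1)$ and sets $V_i=2+E_i/p_i$.
> 3. A reserve arm draws $W_i\sim\mathrm{unif}(0,1)$ and is independently *marked* with probability $p_i$. It sets $V_i=g^{-1}(W_i)$ if marked, and $V_i=W_i$ otherwise.
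> 4. Return the $K$ arms with the smallest keys.

This is a key rule for targets in $(0,\Lambda]$, and it does not depend on $N$. No arm is accepted outright, so Lemma 1 applies with $\theta=\Lambda$ and $M=K$.

The idea is that $\xi$ is a fast wave whose local average is about $t/K$. The cutoff falls near $t=K/m$, so marked arms are handicapped by about $1/m$, although no arm knows $m$. The next lemma shows that this wave gives the correct handicap up to an exponentially small error.

**Lemma 2 (Modulation).** *Let $\delta=\min(\Lambda,1-\Lambda)/4$. Condition on the reserve and on the marks $b_j\in\{0,1\}$, and let $m_1$ be the number of marked arms. If $|K/m-\Lambda|\le\delta$, then each reserve arm $i$ is selected with probability*

$$\frac Km-\frac{b_i-m_1/m}{m-1}+O(e^{-cK}).\tag{3}$$

*Here $c>0$ and the implied constant depend only on $\Lambda$.*

Averaging (3) over the marks gives (2) up to the error term. This leads to our main result for key rules.

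**Proposition 3 (Bias of Modulated Sampling).** *Under Assumption 1, there are $C,c>0$ depending only on $\Lambda$ such that*

$$\max_i|\pi_i/p_i-1|\le Ce^{-cK}.$$

The bound is uniform in $N$ and needs no lower bound on the targets. Polynomial bias is therefore not inherent to ranking.

## 4 Variance Bounds

A smaller bias would be of little use if it came with a much larger variance. The following bound controls both, since it is centered at the true total.

**Proposition 4 (Mean squared error).** *Let $d\ge1$. For every $z\in\mathbb R^N$,*

$$\mathbb E\Big(\sum_{i\in S}z_i-\sum_ip_iz_i\Big)^2\le\kappa\Big(1+\frac C{\sqrt d}\Big)\sigma^2(z).$$

*For Swap Sampling, $\kappa=1$ and $C$ is an absolute constant. For Modulated Sampling under Assumption 1, $\kappa=\frac{(2-\Lambda)^2}{4(1-\Lambda)}$ and $C$ depends only on $\Lambda$.*

Swap Sampling thus loses nothing to first order, with either IPW or DR. Modulated Sampling loses at most a factor of $9/8$ when $\Lambda=1/2$. Both have zero IPW error when the targets are proportional to the rewards.

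## 5 Conclusion

We asked how much bias is forced by selecting the $K$ smallest of $N$ independent keys. Some bias is unavoidable over the full range of targets. It can nevertheless be made exponentially small in $K$ for targets bounded away from one. With one extra coin flip it is exponentially small in $d$ for all targets, at no first-order cost in variance.

We have not shown that the exponential rates are optimal. In particular, Proposition 1 uses targets near one when $K\ge2$, so it does not exclude an exact key rule under Assumption 1. Our results are theoretical, and Pareto sampling may well be more accurate when $d$ is small.

## References

[1] N. Aires. *Techniques to Calculate Exact Inclusion Probabilities for Conditional Poisson Sampling and Pareto πps Sampling Designs.* PhD thesis, Chalmers, 2000.

[2] N. Aires and B. Rosén. On inclusion probabilities and estimator bias for Pareto πps sampling. R&D Report 2000:2, Statistics Sweden, 2000.

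[3] H. S. Black. *Modulation Theory.* Van Nostrand, 1953.

[4] L. Bondesson, I. Traat and A. Lundqvist. Pareto sampling versus Sampford and conditional Poisson sampling. *Scandinavian Journal of Statistics*, 33, 2006.

[5] B. Chugg, P. Henderson, J. Goldin and D. E. Ho. Entropy regularization for population estimation. arXiv:2208.11747, 2022.

[6] E. Cohen and H. Kaplan. Tighter estimation using bottom k sketches. *Proceedings of the VLDB Endowment*, 1, 2008.

[7] C. d'Aspremont and L.-A. Gérard-Varet. Incentives and incomplete information. *Journal of Public Economics*, 11, 1979.

[8] J.-C. Deville and Y. Tillé. Unequal probability sampling without replacement through a splitting method. *Biometrika*, 85, 1998.

[9] N. Duffield, C. Lund and M. Thorup. Priority sampling for estimation of arbitrary subset sums. *Journal of the ACM*, 54, 2007.

[10] J. Hájek. Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Annals of Mathematical Statistics*, 35, 1964.

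[11] W. G. Madow. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 20, 1949.

[12] A. Matei and Y. Tillé. Computational aspects of order πps sampling schemes. *Computational Statistics & Data Analysis*, 51, 2007.

[13] J. Naor, N. Raju, A. Shetty, A. Srinivasan, R. Valieva and D. Wajc. Dimension-free correlated sampling for the hypersimplex. arXiv:2511.13573, 2025.

[14] E. Ohlsson. Sequential Poisson sampling. *Journal of Official Statistics*, 14, 1998.

[15] B. Rosén. On sampling with probability proportional to size. *Journal of Statistical Planning and Inference*, 62, 1997.

[16] B. Rosén. On inclusion probabilities for order πps sampling. *Journal of Statistical Planning and Inference*, 90, 2000.

[17] M. R. Sampford. On sampling without replacement with unequal probabilities of selection. *Biometrika*, 54, 1967.

[18] J. I. Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *Journal of Mathematical Psychology*, 15, 1977.

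## A Omitted Proofs

The positive constants $C$ and $c$ may change from line to line. They are absolute for Swap Sampling and depend only on $\Lambda$ for Modulated Sampling.

### A.1 Proof of Proposition 1

Since $N\ge7$, either $N-K\ge4$ or $K\ge4$. Negating the keys and complementing the targets and the sample exchanges these cases. We may therefore assume $n_0=N-K-4\ge0$. Suppose that the supremum equals $\varepsilon<10^{-6}$.

**Four target vectors.** Let $\gamma>0$ be small. If $n_0\ge1$, set $(a,b)=(1/5,\,2/5-\gamma)$. If $n_0=0$, so that $K\ge3$, set $(a,b)=(1/5+\gamma,\,2/5)$.

- For $j=0,1,2$, vector $j$ has $5-2j$ targets equal to $a$, $j$ equal to $b$, and $j$ equal to $2a-b$. These sum to $5a$. We add $K-1$ targets near one and $n_0$ near zero.
- Vector 3 has two targets equal to $a$ and four equal to $b$. We add $K-2$ targets near one and $n_0$ near zero.

In each case the added targets can be chosen in $(0,1)$, within $O(\gamma)$ of one or zero, so that the total is $K$. The target $2a-b$ is also positive and $O(\gamma)$.

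Fix an $a$-arm in each vector. For $j\le2$, let $q_j$ be the probability that it ranks first among the $a$- and $b$-arms. Let $q_3$ be the probability that it ranks in the first two among them in vector 3.

If all arms with targets near one are selected and none with targets near zero is, this event coincides with the selection of the fixed arm. A union bound gives $|q_j-1/5|\le\varepsilon+O(\gamma)$. For small $\gamma$, we thus have $|q_j-1/5|\le10^{-6}$ for $j=0,1,2,3$.

**The contradiction.** Break ties using independent uniform variables $T_i$. Writing $F_a$ also for the distribution function, map every key to

$$F_a(V_i-)+T_i\big(F_a(V_i)-F_a(V_i-)\big).$$

This makes the $a$-keys uniform on $(0,1)$, and it almost surely preserves every comparison involving an $a$-key. Let $G(t)$ be the probability that a transformed $b$-key exceeds $t$, and write $s=1-t$. Then $q_j=\int_0^1G^js^{4-2j}dt$ for $j\le2$, so

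$$\int_0^1(G-s^2)^2dt=q_2-2q_1+q_0\le4\cdot10^{-6}.$$

Also,

$$q_3=\int_0^1\big(G^4+4sG^3(1-G)\big)dt.$$

At $G=s^2$ this integral equals $19/90$. The derivative of the integrand with respect to $G$ is $4(1-s)G^3+12sG^2(1-G)$, which lies in $[0,4]$. Cauchy–Schwarz now gives $q_3\ge19/90-0.008>0.203$, a contradiction. ∎

### A.2 Proof of Lemma 1

For $j\ne i$, the variable $p_j-y_j$ has mean zero and is independent of the set $R\setminus\{j\}$, which determines whether $i\in R$. Hence $\mathbb Ex_i=\mathbb Ey_i=p_i$.

Next, $\sum_j(p_j-y_j)=M-\theta m$. If $R=\{i\}$, then (1) gives $x_i=M-(p_i-\theta)$. If $i\in R$ and $m\ge2$, the identity $\frac1{m-1}=\frac1m+\frac1{m(m-1)}$ gives

$$x_i=\theta+\frac{M-\theta m-(p_i-\theta)}m+\frac1{m(m-1)}\sum_{j\in R\setminus\{i\}}(p_j-\theta),$$

which is (2). In both cases $|x_i-M/m|\le1/m$. ∎

### A.3 Arms Outside the Reserve

We need to control the event that a rejected arm is selected or an accepted arm is left out. Define

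$$L_i^+=\big(K-|\{j\ne i:y_j>0\}|\big)_+,\qquad L_i^-=\big(|\{j\ne i:y_j=1\}|-K+1\big)_+,$$

and $L_i=L_i^++L_i^-$. These depend only on $y_{-i}=(y_j)_{j\ne i}$.

**Lemma 3.** *For both algorithms, $\mathbb P(i\notin R,\ \mathbf 1_{i\in S}\ne y_i\mid y_{-i})\le2v_iL_i$.*

*Proof.* The swap involves only reserve arms, so we may ignore it. Condition on $y_{-i}$ and consider the event $\{y_i=0,\ i\in S\}$. It requires $\ell=L_i^+\ge1$.

Let $t_*=1$ for Swap Sampling and $t_*=2$ for Modulated Sampling. Given $y_j=0$, the excess $V_j-t_*$ is uniform on $(0,(1-p_j)/p_j)$ in the first case and exponential with rate $p_j$ in the second. In both cases it is stochastically at most an exponential variable with rate $p_j$.

There are at least $\ell$ rejected arms other than $i$, and their targets sum to at least $\ell-p_i$. In an exponential race among these arms, the total rate is therefore at least $1-p_i$ until $\ell$ of them have arrived. So their $\ell$-th smallest excess $\tau$ has mean at most $\ell/(1-p_i)$.

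Our event is $\{t_*<V_i<t_*+\tau\}$, and $V_i$ has density at most $v_i$ on $(t_*,\infty)$. Its probability is thus at most $v_i\ell/(1-p_i)=p_i\ell$. It is also at most $\mathbb P(y_i=0)\le1-p_i$. Since $\min(p_i,1-p_i)\le2v_i$, the probability is at most $2v_iL_i^+$.

The event $\{y_i=1,\ i\notin S\}$ occurs only in Swap Sampling. The substitution $(p,U,K)\mapsto(1-p,1-U,N-K)$ negates the keys and exchanges $L_i^+$ with $L_i^-$. This event therefore has probability at most $2v_iL_i^-$. ∎

### A.4 Proof of Proposition 2

By Lemma 1, $\pi_i-p_i=\mathbb E[\mathbf 1_{i\in S}-x_i]$. We split this expectation into three parts.

If $i\notin R$, then $x_i=y_i$. By Lemma 3, this part is at most $2v_i\mathbb EL_i$ in absolute value.

If $i\in R$ and $L_i=0$, then $1\le M\le m-1$. Given $y$, the reserve is uniformly ordered, so $(I,J)$ is a uniform ordered pair of distinct reserve arms. By (2),

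$$\mathbb P(i\in S\mid y)=\frac Mm+\sum_{j\in R}\frac{(p_j-p_i)_+-(p_i-p_j)_+}{m(m-1)}=x_i.$$

This part contributes zero.

If $i\in R$ and $L_i\ge1$, no swap occurs. Either $M=1-L_i$ and $i\notin S$, or $M-m=L_i-1$ and $i\in S$. In both cases Lemma 1 gives $|\mathbf 1_{i\in S}-x_i|\le L_i/m\le L_i$. Since $\mathbb P(i\in R)=2v_i$, this part is at most $2v_i\mathbb EL_i$ in absolute value. Altogether,

$$|\pi_i-p_i|\le4v_i\,\mathbb EL_i.\tag{4}$$

Let $A$ be the number of accepted arms. Since $n_+\le2^{n-1}$ for every integer $n$,

$$\mathbb EL_i^-\le\mathbb E\,2^{A-K}=\prod_j2^{-p_j}(1+p_j^2)\le\prod_j(2/e)^{v_j}=(2/e)^d.$$

To verify the second inequality, let

$$f(q)=q\log2-\log(1+q^2)-(1-\log2)\,q(1-q).$$

Then $f(0)=f(1)=f'(1)=0$. The second derivative $f''(q)=2(1-\log2)-2(1-q^2)/(1+q^2)^2$ increases on $[0,1]$ and changes sign at some $q_0$. Convexity gives $f\ge0$ on $[q_0,1]$, and concavity then gives $f\ge0$ on $[0,q_0]$.

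By symmetry, $\mathbb EL_i^+\le(2/e)^d$ as well. Substituting into (4) completes the proof. ∎

### A.5 Proof of Lemma 2

We have $K<m\le CK$. By enlarging the implied constant, we may assume that $K$ is large. In particular, we assume $K\ge8$ and $h:=2/K\le\delta/2$. Write $\simeq$ for equality up to $O(e^{-cK})$. Factors polynomial in $K$ are absorbed by decreasing $c$.

If $m_1\in\{0,m\}$, then (3) holds by symmetry. Otherwise, both the true probabilities and the main terms in (3) sum to $K$ over the reserve. It therefore suffices to show that the selection probability $\pi^0$ of an unmarked arm satisfies

$$\pi^0-\frac Km\simeq\frac{m_1}{m(m-1)}.\tag{5}$$

**Step 1: Level sets of the wave.** Let $m_0=m-m_1$. With independent binomials, put

$$\Phi(t,t')=\mathbb P\big(\mathrm{Bin}(m_0-1,t)+\mathrm{Bin}(m_1,t')\le K-1\big).$$

Then $\pi^0=\int_0^1\Phi(t,g(t))\,dt$, where $g$ is truncated to $[0,1]$. By symmetry, $K/m=\int_0^1\Phi(t,t)\,dt$.

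Let $\mathcal J=[\Lambda-2\delta,\Lambda+2\delta]\subseteq[2\delta,1-2\delta]$. Both endpoints are at distance at least $\delta$ from $K/m$. By Hoeffding's inequality, the two integrands differ by $O(e^{-cK})$ outside $\mathcal J$. On $\mathcal J$ no truncation occurs.

For $\eta\in(-1,1)$, define

$$P_\eta(t)=\mathbb P\big(\mathrm{Bin}(m_0-1,t)+\mathrm{Bin}(m_1-1,t-h\eta)=K-1\big).$$

Since $\frac{\partial}{\partial\eta}\Phi(t,t-h\eta)=m_1hP_\eta(t)$, we obtain

$$\pi^0-\frac Km\simeq m_1h\int_{-1}^1\int_{\mathcal J}\big(\mathbf 1_{\xi(t)>h\eta}-\mathbf 1_{\eta<0}\big)P_\eta(t)\,dt\,d\eta.\tag{6}$$

The inequality $\xi(t)>h\eta$ says that $\|Kt/32\|>\rho$, where $\rho=(2+\eta-t)/8\in(0,1/2)$. Let $\psi(x)=x-\lfloor x\rfloor-1/2$. Counting the integers within $\rho$ of $Kt/32$ gives, for almost every $t$,

$$\mathbf 1_{\xi(t)>h\eta}=\frac12+\frac{t-\eta}4+\psi\Big(\frac{Kt}{32}+\rho\Big)-\psi\Big(\frac{Kt}{32}-\rho\Big).\tag{7}$$

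**Step 2: The oscillating terms are negligible.** Each $\psi$ term in (7) has the form $\psi(\omega t+\alpha)$, with $\omega=K/32\mp1/8\ge K/64$.

Put $n=m-2$. The polynomial $P_\eta$ is a sum of products of $n$ linear factors. Each factor has slope $\pm1$ and is at least $\delta$ on $\mathcal J$. Hence, for $t\in\mathcal J$ and real $s$,

$$|P_\eta(t+\mathrm is)|\le P_\eta(t)\,e^{ns^2/(2\delta^2)}.$$

At the endpoints of $\mathcal J$, Hoeffding's inequality gives $P_\eta\le C_0e^{-c_0K}$. For an integer $k\ge1$, we move the path of integration to the other three sides of a rectangle of height $s>0$ above $\mathcal J$. This gives

$$\Big|\int_{\mathcal J}P_\eta(t)e^{2\pi\mathrm ik\omega t}dt\Big|\le e^{ns^2/(2\delta^2)}\Big(e^{-2\pi k\omega s}+\frac{C_0e^{-c_0K}}{\pi k\omega}\Big).$$

Choose $s$, depending only on $\Lambda$, so small that $ns^2/(2\delta^2)\le\min(c_0K/2,\pi\omega s)$. The right side is then at most $Ce^{-cK}/k$.

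The Fourier series $\psi(x)=-\sum_{k\ge1}\sin(2\pi kx)/(\pi k)$ converges in $L^2$ on bounded intervals, so we may integrate it term by term. Since $\sum_kk^{-2}<\infty$, we get $\int_{\mathcal J}\psi(\omega t+\alpha)P_\eta(t)\,dt\simeq0$, uniformly in $\eta$.

**Step 3: Two moments of $P_\eta$.** Write $\mathcal J=[t_0,t_0+w]$. For $t\in\mathcal J$, the value $P_\eta(t)$ is the probability that exactly $K-1$ of $n$ independent points lie below $t$, in the following model. Point $j$ lies below $\mathcal J$ with probability $\alpha_j$, is uniform on $\mathcal J$ with probability $w$, and otherwise lies above $\mathcal J$. Here $m_1-1$ of the $\alpha_j$ equal $t_0-h\eta$, and the rest equal $t_0$.

Let $A$ count the points below $\mathcal J$ and let $B$ count those inside. Conditioning on $A$ and $B$ and evaluating Beta integrals gives

$$\int_{\mathcal J}P_\eta\,dt=\mathbb E\frac{w\,\mathbf 1_{\mathcal E}}{B+1},\qquad\int_{\mathcal J}(t-t_0)P_\eta\,dt=\mathbb E\frac{w^2(K-A)\mathbf 1_{\mathcal E}}{(B+1)(B+2)},$$

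where $\mathcal E=\{A\le K-1\le A+B\}$. By Hoeffding's inequality $\mathbb P(\mathcal E)\simeq1$, so we may drop the indicator.

Since $B\sim\mathrm{Bin}(n,w)$ with $w=4\delta$, the binomial theorem gives

$$\mathbb E\frac w{B+1}\simeq\frac1{n+1},\qquad\mathbb E\frac{w^2}{(B+1)(B+2)}\simeq\frac1{(n+1)(n+2)}.$$

Given that point $j$ lies below $\mathcal J$, we have $B\sim\mathrm{Bin}(n-1,w)$. Hence

$$\mathbb E\frac{w^2A}{(B+1)(B+2)}\simeq\frac{\sum_j\alpha_j}{n(n+1)}=\frac{t_0}{n+1}-\frac{(m_1-1)h\eta}{n(n+1)}.$$

Combining these identities yields

$$\int_{\mathcal J}P_\eta\,dt\simeq\frac1{m-1},\qquad\int_{\mathcal J}tP_\eta\,dt\simeq\frac K{m(m-1)}+\frac{(m_1-1)h\eta}{(m-1)(m-2)}.\tag{8}$$

**Step 4: Cancellation.** Substitute (7) into (6), and discard the $\psi$ terms by Step 2. What remains is

$$m_1h\int_{-1}^1\Big[\Big(\frac12-\mathbf 1_{\eta<0}-\frac\eta4\Big)\int_{\mathcal J}P_\eta\,dt+\frac14\int_{\mathcal J}tP_\eta\,dt\Big]d\eta.$$

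After we insert (8), every term but one is odd in $\eta$ and integrates to zero. The remaining term is

$$m_1h\cdot\frac12\cdot\frac K{m(m-1)}=\frac{m_1}{m(m-1)}.$$

This proves (5). ∎

### A.6 Proof of Proposition 3

Again $\pi_i-p_i=\mathbb E[\mathbf 1_{i\in S}-x_i]$. The number $m'=|R\setminus\{i\}|$ is a sum of independent indicators, and its mean is within one of $K/\Lambda$.

On the event $i\notin R$ we use Lemma 3. Here $L_i=(K-m')_+\le K$, and $\mathbb P(m'<K)\le Ce^{-cK}$ by Chernoff's bound. This part is at most $Cp_ie^{-cK}$ in absolute value.

Now condition on $i\in R$, which has probability $p_i/\Lambda$. If $|K/m-\Lambda|\le\delta$, average (3) over the marks. Since $\mathbb E[b_j\mid R]=p_j$ for $j\in R$, comparison with (2) gives

$$\mathbb P(i\in S\mid R)=x_i+O(e^{-cK}).$$

The other values of $m$ have conditional probability at most $Ce^{-cK}$ by Chernoff's bound. For those values, $|\mathbf 1_{i\in S}-x_i|\le K+2$ by Lemma 1. So this part is also at most $Cp_ie^{-cK}$ in absolute value. ∎

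### A.7 Proof of Proposition 4

We treat the two algorithms together. Let $u_i=\mathbb P(i\in R)$, which is $2v_i$ or $p_i/\Lambda$, and let $\mu=\sum_iu_i$. In both cases $v_i\le u_i\le Cv_i$, and

$$\mathrm{Var}(y_i)=v_i-\theta(1-\theta)u_i.\tag{9}$$

Since $|S|=\sum_ip_i$, adding a constant to $z$ does not change the error. We may therefore assume $\sum_iu_iz_i=0$. Put

$$s^2=\sum_iv_iz_i^2,\qquad Q=\sum_{i\in R}z_i^2,\qquad D=\sum_i(p_i-y_i)=M-\theta m.$$

Then $\mathbb EQ\le Cs^2$ and $\mathbb ED^2\le d$. Define the event

$$\mathcal G=\{|m-\mu|\le\mu/2,\ |D|\le\theta(1-\theta)\mu/4\}.$$

On $\mathcal G$ we have $0<M<m$ and $m\ge d/2$.

For Swap Sampling, put $W_i=(V_i+1)/2$. In both algorithms the variables $W_i$, $i\in R$, are then independent and uniform given $y$. On $\mathcal G$, let $S_0$ consist of the accepted arms and the $M$ reserve arms with the smallest $W_i$.

The error equals $T_1+\mathbf 1_{\mathcal G}(T_2+T_3+T_4)+\mathbf 1_{\mathcal G^c}T_5$, where

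$$T_1=\sum_i(y_i-p_i)z_i,\qquad T_2=\sum_{i\in R}\Big(\mathbf 1_{i\in S_0}-\frac Mm\Big)z_i,\qquad T_3=\frac Dm\sum_{i\in R}z_i,$$

$$T_4=\sum_i(\mathbf 1_{i\in S}-\mathbf 1_{i\in S_0})z_i,\qquad T_5=\sum_i(\mathbf 1_{i\in S}-y_i)z_i.$$

**The terms $T_1$ and $T_2$.** On $\mathcal G$, given $y$, the set $S_0\cap R$ is a simple random sample from $R$. Hence $\mathbb E[T_2\mid y]=0$ and

$$\mathbb E[T_2^2\mid y]\le\frac{M(m-M)}{m(m-1)}Q\le\Big(\theta(1-\theta)+\frac{C(1+|D|)}d\Big)Q.$$

Since $\mathbb E[\,|D|\mid i\in R]\le1+\sqrt d$, we have $\mathbb E[(1+|D|)Q]\le C\sqrt d\,s^2$. Together with (9), this gives

$$\mathbb E(T_1+\mathbf 1_{\mathcal G}T_2)^2\le(1+C/\sqrt d)\,s^2.$$

**The term $T_3$.** Write $Z=\sum_{i\in R}z_i=\sum_iZ_i$, where $Z_i=(\mathbf 1_{i\in R}-u_i)z_i$. The pairs $(p_i-y_i,Z_i)$ are independent and centered, and $|p_i-y_i|\le1$. Expanding and applying Cauchy–Schwarz gives

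$$\mathbb E[D^2Z^2]\le3\,\mathbb ED^2\,\mathbb EZ^2+\sum_i\mathbb EZ_i^2\le Cds^2.$$

Thus $\mathbb E[\mathbf 1_{\mathcal G}T_3^2]\le Cs^2/d$.

**The term $T_4$.** On $\mathcal G$, we claim that $S\triangle S_0$ lies in a set $H\subseteq R$ that is defined symmetrically from the $W_i$ and satisfies $\mathbb E[|H|^2\mid y]\le C$.

For Swap Sampling, take $H=\{I,J\}$.

For Modulated Sampling, every reserve key is within $2/K$ of its $W_i$. So we may take the arms whose $W_i$ is within $4/K$ of the $K$-th smallest. Uniform spacings are exchangeable, so the number of these arms on either side of the $K$-th is stochastically at most $\mathrm{Bin}(m,4/K)$. Since $m\le CK$ on $\mathcal G$, the claim follows.

By Cauchy–Schwarz and symmetry, on $\mathcal G$,

$$\mathbb E[T_4^2\mid y]\le\mathbb E\Big[|H|\sum_{i\in H}z_i^2\,\Big|\,y\Big]=\mathbb E[|H|^2\mid y]\,\frac Qm.$$

Thus $\mathbb E[\mathbf 1_{\mathcal G}T_4^2]\le Cs^2/d$.

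**The term $T_5$.** Let $\Delta_i=|\mathbf 1_{i\in S}-y_i|$. Outside the reserve, exactly $(M-m)_++(-M)_+\le|D|$ arms have $\Delta_i\ne0$. So $\sum_i\Delta_i\le m+|D|$, and Cauchy–Schwarz gives

$$T_5^2\le(m+|D|)\sum_i\Delta_iz_i^2.$$

Fix $i$, and let $m'$ and $D'$ be the sums defining $m$ and $D$ with arm $i$ omitted. Each differs from the full sum by at most one. Hence $\mathcal G^c$ is contained in

$$\mathcal B_i=\{|m'-\mu|>\mu/2-1\}\cup\{|D'|>\theta(1-\theta)\mu/4-1\}.$$

This event depends only on $y_{-i}$, and $\mathbb P(\mathcal B_i)\le Ce^{-cd}$ by Bernstein's inequality.

Also $L_i\le|D|+1\le|D'|+2$. By Lemma 3,

$$\mathbb E[\Delta_i\mid y_{-i}]\le u_i+2v_iL_i\le Cv_i(1+|D'|).$$

Using Cauchy–Schwarz and $\mathbb E(1+m'+|D'|)^4\le Cd^4$, we obtain

$$\mathbb E\big[\mathbf 1_{\mathcal G^c}(m+|D|)\Delta_i\big]\le Cv_i\,\mathbb E\big[\mathbf 1_{\mathcal B_i}(1+m'+|D'|)^2\big]\le Cv_id^2e^{-cd}.$$

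Multiplying by $z_i^2$ and summing gives $\mathbb E[\mathbf 1_{\mathcal G^c}T_5^2]\le Cs^2/d$.

**Combining the terms.** By the triangle inequality in $L^2$, the mean squared error is at most $(1+C/\sqrt d)s^2$. For Swap Sampling we have $\sum_iv_iz_i=0$, so $s^2=\sigma^2(z)$.

For Modulated Sampling we have $\sum_ip_iz_i=0$. Let $\bar z=\sum_iv_iz_i/d$. Then

$$s^2=\sigma^2(z)+d\bar z^2,\qquad-\bar z=\sum_i\Big(\frac{p_i}K-\frac{v_i}d\Big)(z_i-\bar z).$$

Cauchy–Schwarz gives $\bar z^2\le\sigma^2(z)\big(\sum_ip_i^2/(K^2v_i)-1/d\big)$. Therefore

$$s^2\le\sigma^2(z)\Big(\sum_i\frac{p_i}K(1-p_i)\Big)\Big(\sum_i\frac{p_i}K\frac1{1-p_i}\Big)\le\frac{(2-\Lambda)^2}{4(1-\Lambda)}\,\sigma^2(z).$$

The last step is Kantorovich's inequality, $\mathbb EX\cdot\mathbb EX^{-1}\le(a+b)^2/(4ab)$ for $0<a\le X\le b$, applied with $a=1-\Lambda$ and $b=1$. ∎
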